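# THE RECOGNITION AND CONSTRUCTION OF FACET PRODUCING GRAPHS

Claude

*Autonomous unpublished manuscript*

A graph is facet producing if its vertex packing polytope has a non-trivial facet that is not obtained by sequential lifting from a proper induced subgraph. We prove that recognizing these graphs is $\Sigma_2^p$-complete, and NP-complete for graphs of packing number three. Both results follow from a universality theorem, which constructs a graph whose facets of full support correspond exactly to a prescribed set of extreme points. We also show that an $n$-vertex graph whose complement has a Hamiltonian path becomes facet producing after $O(\log n)$ vertices are added, and that there are $2^{\binom n2-O(n\log n)}$ facet producing graphs on $n$ labelled vertices.

## 1. Introduction

Let $G=(V,E)$ be a finite simple graph with $V\ne\emptyset$, let $\bar G$ be its complement, and let $G_U$ be the subgraph induced by $U\subseteq V$. A *packing* (*stable set*) is a set of pairwise non-adjacent vertices. The *packing number* $\alpha(G)$ is the largest size of a packing, and $\mathcal B_G$ is the convex hull of the incidence vectors of packings. Each facet of $\mathcal B_G$ other than the trivial facets $x_v\ge0$ has the form $ax\le1$, where $a$ lies in

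$$\mathcal Q_G=\{a\in\mathbf R^V:\ a\ge0,\ a(P)\le1\text{ for every packing }P\}$$

and $a(P)=\sum_{v\in P}a_v$. We call the vector $a$ itself a *facet of* $G$. A packing $P$ is *tight* if $a(P)=1$, and $a\in\mathcal Q_G$ is a facet if and only if the incidence vectors of its tight packings span $\mathbf R^V$. A facet is *full* if all its coordinates are positive. Thus the full facets are the positive extreme points of $\mathcal Q_G$, and their tight packings are maximal.

Nemhauser and Trotter [15, Theorem 3.1], extending Padberg [16], showed that a facet of an induced subgraph can be lifted to a facet of $G$ one vertex at a time. They concluded that the problem of describing $\mathcal B_G$ comes down to determining the graphs that have a facet not arising in this way. Three versions of this notion are in use (cf. [1]). The graph $G$ is

(i) *facet defining* if it has a full facet;

(ii) *facet producing* if it has a facet whose restriction to $U$ is not a facet of $G_U$ for any non-empty $U$ with $|U|=|V|-1$;

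(iii) *strongly facet producing* if it has a facet whose restriction to $U$ is not a facet of $G_U$ for any non-empty $U\ne V$.

A facet as in (iii) is *strongly produced* by $G$. A facet as in (ii) is full, since deleting a vertex with coefficient zero leaves a facet. Hence (iii) implies (ii), and (ii) implies (i).

Many families of such graphs and operations on them are known [5, 16, 20, 21], as are classification results under additional restrictions [12, 14]. We ask how hard it is to tell whether a given graph belongs to one of the three classes, and how far from them a graph can be. The closest earlier work known to us treats different questions. Papadimitriou and Yannakakis [17] proved that it is $D^p$-complete to decide whether a *given inequality* is a facet. Connected $\alpha$-critical graphs are facet defining [5], and their recognition is $D^p$-hard but takes polynomial time with an NP oracle (see [2]).

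Section 2 develops a way of doing arithmetic with the coefficients of a facet. Section 3 uses it to construct graphs with prescribed full facets. In Section 4 we deduce that each of (i)–(iii) is $\Sigma_2^p$-complete to decide, and NP-hard when $\alpha(G)=3$. Section 5 bounds the number of vertices that must be added to an arbitrary graph to obtain (i) or (iii).

## 2. Anchored graphs

A graph $G$ with a distinguished clique $K$ is *anchored* if every maximal packing meets $K$ and has at least two vertices. The vertices of $K$ are *heavy* and the others are *light*. For a maximal packing $P$ with heavy vertex $h$, and for $\xi\in\mathbf R^V$, put

$$\sigma_P(\xi)=\xi_h-\xi(P\setminus\{h\}).$$

We say that $P$ is *tight at* $\xi$ if $\sigma_P(\xi)=0$. A *ray* of $G$ is a positive vector $\xi$ such that $\sigma_P(\xi)\ge0$ for all maximal $P$, and the equations $\sigma_P=0$ of the packings tight at $\xi$ have a one-dimensional solution space. Positive multiples of a ray are identified.

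Deleting a single edge turns rays into facets.

**Proposition 2.1.** *Let $s,t$ be adjacent light vertices of an anchored graph $G$ that have no common non-neighbor, and let $G^*$ be obtained by deleting the edge $st$. The full facets of $G^*$ are exactly the vectors*

$$a_v=\xi_v\quad(v\notin K),\qquad a_h=1-\xi_h\quad(h\in K),\tag{1}$$

*where $\xi$ is a ray of $G$, scaled so that $\xi_s+\xi_t=1$, that satisfies $\xi_h<1$ for all $h\in K$.*

**Proof.** The maximal packings of $G^*$ are those of $G$ together with $\{s,t\}$. Under the affine change of variables (1), their constraints become $\sigma_P(\xi)\ge0$ and $\xi_s+\xi_t\le1$. Every heavy vertex lies in a maximal packing with a light vertex. So, given these constraints, $a$ is positive if and only if $\xi$ is positive and $\xi_h<1$ on $K$.

Such an $a$ is a facet if and only if its tight constraints, taken as equations, have a unique solution. The equations $\sigma_P=0$ are homogeneous and $\xi\neq0$. Uniqueness therefore holds if and only if $\xi_s+\xi_t=1$ and the tight homogeneous equations have a one-dimensional solution space. ∎

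**Proposition 2.2.** *Let $a$ be a full facet of $G^*$ and $\xi$ its ray. Suppose $V$ is ordered so that, for some initial segment $V_0$ containing $t$, each $w\notin V_0$ is the last vertex of exactly one maximal packing $P_w$ of $G$ that is tight at $\xi$. Draw an arc from each such $w$ to the other vertices of $P_w$. If every vertex can be reached from $s$ along arcs, then $a$ is strongly produced by $G^*$.*

**Proof.** Let the restriction of $a$ to $U\ne\emptyset$ be a facet of $G^*_U$. The equations of the tight packings contained in $U$ then have a unique solution in $\mathbf R^U$. As in the preceding proof, $\xi_s+\xi_t=1$ must be among them, so $s,t\in U$. Moreover, the homogeneous ones are solved only by the multiples of $\xi|_U$.

Suppose that $w\in U\setminus V_0$ and $P_w\not\subseteq U$. Define $\eta\in\mathbf R^U$ to be $0$ on the vertices preceding $w$ and $1$ at $w$. For the later vertices $u\in U$, taken in order, determine $\eta_u$ from $\sigma_{P_u}(\eta)=0$ if $P_u\subseteq U$, and set $\eta_u=0$ otherwise. Then $\eta$ solves all the tight homogeneous equations contained in $U$. It is not a multiple of $\xi|_U$, since $\eta_t=0$ and $\eta_w=1$. This contradiction shows that no arc leaves $U$. Since $s\in U$, we have $U=V$. ∎

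An anchored graph $G'$ is an *extension* of an anchored graph $G$ if the following hold.

- $G$ is an induced subgraph of $G'$, and its vertices keep their types.
- The new vertices can be ordered so that the maximal packings of $G'$ are those of $G$ together with one packing $P_w$ for each new vertex $w$, where $P_w$ contains $w$ and no later new vertex.

An extension of an extension is an extension. Each $\xi\in\mathbf R^V$ has a unique *continuation* to $G'$ at which all the $P_w$ are tight.

Nemhauser and Trotter obtained facets from graphs that have exactly as many maximal packings as vertices [15, Proposition 3.4]. The next statement is a relative form of that idea.

**Proposition 2.3.** *If $G'$ is an extension of $G$, then the rays of $G'$ are exactly those continuations of rays of $G$ that are positive.*

**Proof.** Let $\xi'$ be a positive vector on $G'$ with restriction $\xi$. Let $L\subseteq\mathbf R^V$ be the solution space of the equations of $G$ tight at $\xi$. Then $\dim L\ge1$, since $\xi\in L$. Suppose exactly $k$ of the packings $P_w$ are not tight at $\xi'$. Each tight $P_w$ determines the coordinate $w$ from earlier coordinates, so the equations tight at $\xi'$ have a solution space of dimension $\dim L+k$. This equals $1$ if and only if $\dim L=1$ and $k=0$. ∎

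We use three operations on an anchored graph. Each introduces new vertices and lists some sets. A pair containing a new vertex is made an edge unless it lies in a listed set.

(a) A *copy* of a heavy vertex $h$ is a new light vertex $u$, with the listed set $\{h,u\}$.

(b) A *comparator* of adjacent light vertices $p,q$ is a new heavy vertex $k$, with the listed sets $\{p,k\}$ and $\{k,q\}$.

(c) An *adder* on light vertices $(u,v,w)$ consists of new heavy vertices $h_1,h_2,h_3$ and new light vertices $u',v'$, with the listed sets

$$\{u,h_1\},\quad\{h_1,u'\},\quad\{v,h_2\},\quad\{h_2,v'\},\quad\{u',v',h_3\},\quad\{h_3,w\}.\tag{2}$$

We allow $u=v$. We also allow one of $w$ and $v$ to be a further new vertex. The adder is then called a *sum gate* with output $w$, or a *difference gate* with output $v$.

**Proposition 2.4.** *Each operation yields an anchored graph whose maximal packings are the old ones and the listed sets. Copies, sum gates and difference gates yield extensions.*

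**Proof.** The heavy vertices still form a clique, and each listed set contains one of them. By inspection, the listed sets are the maximal packings that contain a new vertex. No new vertex is non-adjacent to two vertices of an old packing, so the old maximal packings, which have at least two vertices, remain maximal. For a sum gate use the order $h_1,u',h_2,v',h_3,w$, and for a difference gate use $h_1,u',h_3,v',h_2,v$. ∎

A copy has the value $\xi_u=\xi_h$ when its packing is tight. The six packings (2) are all tight if and only if

$$\xi_{h_1}=\xi_{u'}=\xi_u,\qquad\xi_{h_2}=\xi_{v'}=\xi_v,\qquad\xi_{h_3}=\xi_w=\xi_u+\xi_v.\tag{3}$$

By repeated doubling and adding, sum gates can *compute* any linear form in light variables with positive integer coefficients. The number of gates is linear in the binary length of the form. Copies and sum gates preserve positivity, and a difference gate does so if and only if $\xi_w>\xi_u$.

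**Example 2.5.** The seven vertices of an adder on $(t,t,s)$, with the six maximal packings (2), form an anchored graph with a single ray. By Propositions 2.1 and 2.2, deleting $st$ gives a graph that strongly produces the inequality

$$x_t+x_{u'}+x_{v'}+x_{h_3}+2(x_{h_1}+x_{h_2}+x_s)\le3.$$

## 3. Full facets of $\mathcal B_G$

It is standard that integer linear systems can be encoded by equations with few terms. De Loera and Onn [7] used this to represent every rational polytope as a transportation polytope. Here such an encoding would control only one face of $\mathcal Q_G$, whereas we must account for every positive extreme point. Difference gates remove the unwanted ones, because Proposition 2.3 discards a ray whose continuation is not positive and puts nothing in its place.

**Theorem 3.1.** *Let $H$ be a graph with vertex set $W$. Let $C,F\subseteq\mathbf R^W$ be polyhedra, each given by a finite system of linear inequalities with integer coefficients. Let $X$ be the set of positive extreme points of $\mathcal Q_H\cap C$ that lie in $F$. In polynomial time one can construct a graph $G$ with a vertex $t$ such that*

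(i) *$G_W=H$ and $\alpha(G)=\max\{3,\alpha(H)+1\}$;*

(ii) *the map $a\mapsto(a_v/a_t)_{v\in W}$ is a bijection from the full facets of $G$ onto $X$;*

(iii) *every full facet of $G$ is strongly produced.*

**Proof.** *Step 1: representing $\mathcal Q_H\cap C$.* Add to $H$ a vertex $t$ adjacent to all of $W$, and then an isolated vertex $z$. This graph is anchored by $\{z\}$. Its maximal packings are $\{t,z\}$ and the sets $P\cup\{z\}$ with $P$ maximal in $H$.

Homogenize the $i$th inequality of $C$, using $\xi_t$ for the constant term. After adding the same form to both sides, it reads $f_i(\xi)\le g_i(\xi)$, where $f_i$ and $g_i$ have positive integer coefficients on all of $W\cup\{t\}$. Compute $f_i$ and $g_i$ by separate sum gates, with outputs $p_i$ and $q_i$. These outputs are adjacent, so we can add a comparator $k_i$ for them. Call the resulting graph $G_1$.

Let $\mathcal R$ consist of $\{t,z\}$, the packings of the gates, and the sets $\{k_i,q_i\}$. Let $L$ be the space of vectors at which every member of $\mathcal R$ is tight. Restriction to $W\cup\{t\}$ is an isomorphism from $L$ onto $\mathbf R^{W\cup\{t\}}$, and a vector of $L$ is positive if and only if its restriction is. On $L$, the remaining constraints of $G_1$ are

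$$\xi(P)\le\xi_t\quad(P\text{ maximal in }H),\qquad f_i(\xi)\le g_i(\xi)\quad(\text{all }i).$$

Hence $\xi\mapsto(\xi_v/\xi_t)_{v\in W}$ is a bijection from the rays of $G_1$ in $L$ onto the positive extreme points of $\mathcal Q_H\cap C$.

*Step 2: removing the other rays.* Consider the conditions $-\sigma_P(\xi)\ge0$ for $P\in\mathcal R$, together with the homogenized inequalities of $F$. Write them as $\ell_j(\xi)\ge0$, where each $\ell_j$ has integer coefficients. Call a ray of $G_1$ *good* if it satisfies all of them. By Step 1, the good rays correspond bijectively to $X$.

Let $G_1$ have $N$ vertices, and put $D=N!$. Every ray of $G_1$ solves $N-1$ independent homogeneous equations with coefficients $0,\pm1$. By Cramer's rule it has a representative with integer coordinates between $1$ and $D$. For this representative, and hence for all representatives,

$$\ell_j(\xi)\ge0\quad\Longleftrightarrow\quad D\,\ell_j(\xi)+\xi_t>0.\tag{4}$$

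Copy each heavy vertex of $G_1$, so that every coordinate of $\xi$ is carried by a light vertex. For each $j$, write $D\ell_j(\xi)+\xi_t$ as the difference of two forms with positive integer coefficients. Compute both by sum gates and subtract them by a difference gate. This gives an extension $G_2$ of $G_1$. By (4) and Proposition 2.3, the rays of $G_2$ are exactly the continuations of the good rays.

*Step 3: passing to facets.* Copy each heavy vertex of $G_2$. Then add up all the light vertices now present by a chain of sum gates, with final output $s$. The resulting extension $G_3$ has exactly one ray for each ray of $G_2$, and $\xi_s$ is a largest coordinate of every ray.

The only non-neighbor of $s$ is the vertex $h_3$ of the last gate, and this vertex is adjacent to $t$. Let $G$ be obtained from $G_3$ by deleting $st$. Every ray satisfies $\xi_h<\xi_s+\xi_t$ for all heavy $h$. Proposition 2.1 therefore gives a bijection between the rays of $G_3$ and the full facets of $G$. As $t$ and the vertices of $W$ are light, this proves (ii).

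For (iii), apply Proposition 2.2 with $V_0=V(G_1)$ and the order of the extension $G_3$. The output of a sum gate reaches all vertices of the gate and both inputs, and a copy reaches its original. Hence $s$ reaches every vertex.

Statement (i) follows from the list of maximal packings. Finally, $N$ is polynomial in the input length, there are polynomially many forms $\ell_j$, and $D$ has $O(N\log N)$ binary digits. The packings of $H$ are never enumerated, so the construction takes polynomial time. ∎

If $H$ is complete, then $\mathcal Q_H$ is the unit cube. Taking $F$ to be the whole space gives the following.

**Corollary 3.2.** *Given an integer inequality description of a polytope $C\subseteq(0,1]^d$, one can construct in polynomial time a graph of packing number three whose full facets correspond bijectively to the extreme points of $C$. All these facets are strongly produced.*

## 4. Recognition of facet producing graphs

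For $\alpha(G)\le2$, the facets were found by Cook and by Shepherd (see [11]). We record what we need, since it follows at once from the description in [15] of the fractional packing polyhedron

$$\mathcal L_G=\{x\ge0:\ x_u+x_v\le1\text{ for }uv\in E\}.$$

**Proposition 4.1.** *For graphs with $\alpha(G)\le2$, membership in each of the three classes can be decided in polynomial time.*

**Proof.** Here $\mathcal Q_G=\mathcal L_{\bar G}\cap[0,1]^V$. By [15, Propositions 2.1 and 2.3], the only possible full facet equals $1$ on the isolated vertices of $\bar G$ and $\frac12$ elsewhere. It is a facet if and only if every component of $\bar G$ that has an edge is non-bipartite. Whether it remains a facet after a vertex is deleted is a rank computation.

Its restriction to an isolated vertex of $\bar G$, or to a chordless odd cycle of $\bar G$, is a facet. Its restriction to a proper non-empty subset of such a cycle is not. So it is strongly produced if and only if $\bar G$ is a single vertex or an odd cycle. ∎

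Side conditions on the extreme points of an explicitly given polyhedron are known to lead to NP-complete problems [8]. Theorem 3.1 transfers this difficulty to graphs.

**Theorem 4.2.** *For graphs with $\alpha(G)=3$, it is NP-complete to decide whether $G$ is facet defining, and to decide whether $G$ is facet producing. It is NP-hard to decide whether $G$ is strongly facet producing.*

**Proof.** A facet is specified by $|V|$ linearly independent tight packings. Since there are only $O(|V|^3)$ packings, we can check in polynomial time that it is valid and full, and that it does not remain a facet when a vertex is deleted. So the first two problems are in NP.

Given an integer system $A\beta\le b$ in $d$ variables, apply Theorem 3.1 with $H$ complete on $d$ vertices and

$$C=\{y:2y\ge\mathbf 1\},\qquad F=\{y:A(2y-\mathbf 1)\le b\}.$$

Then $\mathcal Q_H\cap C=[\frac12,1]^d$, so $X$ corresponds to the binary solutions of the system. The graph $G$ is strongly facet producing if there is such a solution, and is not even facet defining otherwise. Deciding whether a binary solution exists is NP-complete [9]. ∎

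Without a bound on $\alpha$, the exponentially many constraints of $\mathcal Q_H$ can express a universal quantifier. We combine the usual reduction of satisfiability to vertex packing [9] with a cube whose corners are cropped as in [6].

**Proposition 4.3.** *Let $\varphi(\beta,\gamma)$ be a Boolean formula in conjunctive normal form, where $\beta\in\{0,1\}^d$ and $d\ge1$. Let $Y$ be the set of those $\beta$ for which no $\gamma$ satisfies $\varphi(\beta,\gamma)$. In polynomial time one can construct a graph whose full facets correspond bijectively to $Y$ and are all strongly produced.*

**Proof.** Introduce variables $\beta_{d+1},\dots,\beta_{2d}$ that do not occur in $\varphi$. Let $B$ be the set of $\beta\in\{0,1\}^{2d}$ for which $\varphi$ can be satisfied.

The graph $H$ has a clique $\{b_i,\bar b_i\}$ for each $i\le2d$, whose vertices carry the literals $\beta_i$ and $\neg\beta_i$. For each clause it has a clique with one vertex for each literal of the clause. Vertices carrying complementary literals are also joined. Let $r$ be the total number of these cliques. A packing with $r$ vertices selects a vector $\beta\in\{0,1\}^{2d}$, and the vectors so selected are exactly the members of $B$.

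Put $\varepsilon=(r+2d-\frac12)^{-1}$. Let $C$ consist of the vectors $y$ given, for $\lambda\in[0,1]^{2d}$, by

$$y_{b_i}=\varepsilon(1+\lambda_i),\qquad y_{\bar b_i}=\varepsilon(2-\lambda_i),\qquad y_v=\varepsilon\ \text{ for all other }v.$$

All these vectors are positive. A packing with fewer than $r$ vertices has weight at most $\varepsilon(r-1+2d)<1$. A packing with $r$ vertices that selects $\beta$ has weight $\varepsilon(r+2d-\|\lambda-\beta\|_1)$. Hence $\mathcal Q_H\cap C$ is affinely isomorphic to

$$Z=\{\lambda\in[0,1]^{2d}:\ \|\lambda-\beta\|_1\ge\tfrac12\text{ for all }\beta\in B\}.\tag{5}$$

The constraints in (5) are linear on the cube.

We claim that an extreme point $\lambda$ of $Z$ has at most one fractional coordinate. Otherwise at most $2d-2$ cube constraints are tight, so there are distinct $\beta,\beta'\in B$ with

$$\|\lambda-\beta\|_1+\|\lambda-\beta'\|_1=1.$$

A coordinate in which $\beta$ and $\beta'$ differ already contributes $1$ to this sum. Thus $\lambda$ agrees with $\beta$ in every other coordinate, a contradiction.

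Let $F$ be given by $y_{b_i}=y_{b_{d+i}}$ for $i\le d$, that is, by $\lambda_i=\lambda_{d+i}$. A point of $Z$ satisfying these equations has an even number of fractional coordinates, so if it is extreme then it is binary. A binary point belongs to $Z$ if and only if it is not in $B$, and it is then extreme. Thus $X$ corresponds to $\{(\beta,\beta):\beta\in Y\}$, and Theorem 3.1 applies. ∎

**Theorem 4.4.** *It is $\Sigma_2^p$-complete to decide whether a graph is facet defining, whether it is facet producing, and whether it is strongly facet producing.*

**Proof.** Deciding whether $Y\neq\emptyset$ in Proposition 4.3 is $\Sigma_2^p$-complete [19]. The graph constructed there belongs to all three classes if $Y\neq\emptyset$, and to none otherwise.

For membership in $\Sigma_2^p$, guess $|V|$ linearly independent packings, solve for the vector $a$ that makes them tight, and check that $a$ is positive. One query to an NP oracle decides whether some packing has $a(P)>1$. For the second and third classes, one further query decides whether some set $U$ of the kind excluded by the definition contains $|U|$ linearly independent tight packings. ∎

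Unless the polynomial hierarchy collapses, then, none of the three classes has a characterization by certificates that can be checked in polynomial time. Nor can any of them be recognized in polynomial time with an oracle for weighted vertex packing.

By contrast, a graph *contains* a facet producing induced subgraph with more than one vertex if and only if it is imperfect [15, Section 3]. This can be tested in polynomial time [3, 4].

## 5. Subgraphs of facet producing graphs

Every graph is an induced subgraph of an $\alpha$-critical graph [13, §8]. For our classes we ask how many new vertices are needed. Let $d(H)$ be the least value of $|V(G)|-|V(H)|$ over facet defining graphs $G$ that contain $H$ as an induced subgraph. Define $e(H)$ in the same way with $G$ strongly facet producing.

We first show that the complement of a strongly facet producing graph is 1-tough in the sense of [10].

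**Proposition 5.1.** *If $G$ is strongly facet producing and $S\subseteq V$, then $\bar G-S$ has at most $\max\{1,|S|\}$ components.*

**Proof.** Let the components have vertex sets $V_1,\dots,V_c$, with $c>\max\{1,|S|\}$, and let $a$ be any facet of $G$. A packing meets at most one $V_i$. Let $L_0$ be the span of the tight packings contained in $S$, and let $L_i$ be the span of those meeting $V_i$. Then $L_0+\dots+L_c=\mathbf R^V$.

Among these spaces, only $L_i$ has non-zero coordinates in $V_i$. It follows that $L_i$ projects onto $\mathbf R^{V_i}$, and that

$$\mathbf R^S=L_0+\sum_{i=1}^c(L_i\cap\mathbf R^S).$$

Since $c>|S|$, one of the last $c$ summands can be omitted, say the one with $i=c$. Then $L_0+\dots+L_{c-1}$ contains $\mathbf R^S$, and hence also $\mathbf R^{V_i}$ for each $i<c$. So the restriction of $a$ to the non-empty set $V\setminus V_c$ is a facet, and $a$ is not strongly produced. ∎

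In the other direction, a Hamiltonian path in the complement suffices, up to a logarithmic number of new vertices. Let $\pi(H)$ be the least number of vertex-disjoint paths of $\bar H$ that cover its vertices.

**Theorem 5.2.** *Every graph $H$ with $n\ge3$ vertices satisfies*

$$e(H)\le\pi(H)+30\lceil\log_2n\rceil+53,\qquad d(H)\le30\lceil\log_2n\rceil+19.$$

**Proof.** Add $\pi(H)-1$ vertices that link the paths. We obtain a graph on $v_1,\dots,v_N$, where $3\le N<2n$, in which consecutive vertices are non-adjacent. Put $m=\lceil\log_2(N-1)\rceil$ and $M=2^{m+2}$, so that $M\ge2N$.

Add $2m$ *address vertices*, inducing $m$ disjoint edges. An *address* is a set containing one end of each of these edges. Using a Gray code, choose distinct addresses $T_1,\dots,T_{N-1}$ such that consecutive ones differ on exactly one edge. Since $N-1>2^{m-1}$, every address vertex lies in some $T_i$.

Put $T_0=T_N=\emptyset$, and join $v_i$ to all address vertices outside $T_{i-1}\cup T_i$. This union contains no address other than $T_{i-1}$ and $T_i$. Finally add an isolated vertex $z$, and anchor the graph by $\{z\}$.

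Let $\xi$ be $1$ on the $v_i$ with $i$ odd, $2$ on the $v_i$ with $i$ even, $M$ on the address vertices, and $mM+3$ on $z$. Consider the light part of a packing.

- If it contains no address, its weight is at most $(m-1)M+2N\le mM$.
- If it contains an address other than the $T_i$, its weight is $mM$.
- If it contains $T_i$, its only other possible vertices are $v_i$ and $v_{i+1}$.

Hence $\sigma_P(\xi)\geq0$ for all maximal $P$, and the tight packings are exactly

$$T_i\cup\{v_i,v_{i+1},z\},\qquad i=1,\dots,N-1.\tag{6}$$

Put $t=v_1$ and attach the following, extending $\xi$ by (3):

- $m+1$ sum gates that successively double $t$, with final output $c$ of value $M/2$;
- an adder on $(t,t,v_2)$, and an adder on $(c,c,u)$ for each address vertex $u$;
- $2m+2$ sum gates that successively double $v_N$, with final output $s$.

The values already assigned agree with (3), so all the new packings are tight. Also $\xi_s\ge2^mM>mM+3$, so $\xi_s$ is a largest coordinate.

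Order the vertices as follows. First come $t$ and the first group of gates. Next comes each adder of the second group, in the order $h_1,u',h_2,v',h_3$, followed at once by $v_2$ or by its address vertex. Then come $z,v_3,\dots,v_N$, and finally the last group of gates. Every vertex other than $t$ is the last vertex of exactly one tight packing. The tight equations thus determine all coordinates from $\xi_t$, and $\xi$ is a ray.

Along the arcs of Proposition 2.2, $s$ reaches $v_N$. Through the packings (6) it then reaches $z$, all the $v_i$ and all the address vertices, and through these it reaches the remaining adders and gates. By Propositions 2.1 and 2.2, with $V_0=\{t\}$, deleting $st$ gives a strongly facet producing graph. Its order is

$$N+2m+1+5(2m+1)+6(3m+3)=N+30m+24.\tag{7}$$

Since $N=n+\pi(H)-1$ and $m\le\lceil\log_2n\rceil+1$, the first bound follows.

For the second bound, list the vertices of $H$ as $v_1,\dots,v_n$ in any order. Put $m=\lceil\log_2n\rceil$ and $M=2^{m+2}$. Choose distinct addresses $T_1,\dots,T_n$, and join $v_i$ to all address vertices outside $T_i$. Give each $v_i$ the value $1$, each address vertex the value $M$, and $z$ the value $mM+1$. The tight packings (6) are replaced by the sets $T_i\cup\{v_i,z\}$.

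Attach the same gates and adders, except the adder on $(t,t,v_2)$, and place $v_2$ just after $z$ in the order. Again $\xi$ is a ray with largest coordinate $\xi_s$, so Proposition 2.1 gives a full facet. The number of new vertices is $30m+19$. ∎

Neither term in the bound for $e(H)$ can be dispensed with. If $H$ is complete, then $\pi(H)=n$, and Proposition 5.1, with $S$ the set of new vertices, gives $e(H)\ge n$.

If $H$ has no edges, then $\pi(H)=1$. After $k$ vertices are added, a maximal packing is determined by the new vertices it contains, so there are at most $2^k$ maximal packings. A full facet needs at least $n$ of them, whence $e(H)\ge d(H)\ge\log_2n$. In particular, the largest value of $d(H)$ over $n$-vertex graphs is $\Theta(\log n)$.

**Corollary 5.3.** *Almost every graph $H$ on $n$ vertices has $e(H)=O(\log n)$. For all sufficiently large $n$, the number of strongly facet producing graphs on $n$ labelled vertices is $2^{\binom n2-O(n\log n)}$.*

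**Proof.** Almost every graph has a Hamiltonian complement [18], which gives the first statement.

The proof of Theorem 5.2 remains valid if further doubling gates are appended to the last group. So the order (7) can be increased by any multiple of $6$. For large $n$, choose $N=n-O(\log n)$ such that $N\equiv n\pmod 6$ and (7) is at most $n$. There are $2^{\binom{N-1}2}$ graphs on $v_1,\dots,v_N$ in which consecutive vertices are non-adjacent, and they yield distinct strongly facet producing graphs on $n$ labelled vertices. ∎

Corollary 5.3 leaves open whether almost every graph is facet producing with no vertices added. Our constructions also depend on a large clique, so they do not settle the recognition problem for triangle-free graphs or for graphs of bounded degree.

## References

[1] E. Balas and M.W. Padberg, "Set partitioning: A survey", *SIAM Review* 18 (1976) 710–760.

[2] E. Burjons, F. Frei, E. Hemaspaandra, D. Komm and D. Wehner, "Finding optimal solutions with neighborly help", arXiv:1906.10078.

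[3] M. Chudnovsky, G. Cornuéjols, X. Liu, P. Seymour and K. Vušković, "Recognizing Berge graphs", *Combinatorica* 25 (2005) 143–186.

[4] M. Chudnovsky, N. Robertson, P. Seymour and R. Thomas, "The strong perfect graph theorem", *Annals of Mathematics* 164 (2006) 51–229.

[5] V. Chvátal, "On certain polytopes associated with graphs", *Journal of Combinatorial Theory B* 18 (1975) 138–154.

[6] V. Chvátal, W. Cook and M. Hartmann, "On cutting-plane proofs in combinatorial optimization", *Linear Algebra and Its Applications* 114/115 (1989) 455–499.

[7] J.A. De Loera and S. Onn, "All linear and integer programs are slim 3-way transportation programs", *SIAM Journal on Optimization* 17 (2006) 806–821.

[8] K. Fukuda, T.M. Liebling and F. Margot, "Analysis of backtrack algorithms for listing all vertices and all faces of a convex polyhedron", *Computational Geometry* 8 (1997) 1–12.

[9] R.M. Karp, "Reducibility among combinatorial problems", in: *Complexity of computer computations*, Eds. R.E. Miller and J.W. Thatcher (Plenum, New York, 1972) pp. 85–103.

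[10] V. Chvátal, "Tough graphs and Hamiltonian circuits", *Discrete Mathematics* 5 (1973) 215–228.

[11] T.M. Liebling, G. Oriolo, B. Spille and G. Stauffer, "On non-rank facets of the stable set polytope of claw-free graphs and circulant graphs", *Mathematical Methods of Operations Research* 59 (2004) 25–35.

[12] L. Lipták and L. Lovász, "Facets with fixed defect of the stable set polytope", *Mathematical Programming* 88 (2000) 33–44.

[13] L. Lovász, *Combinatorial problems and exercises* (North-Holland, Amsterdam, 1979).

[14] R. Mosca, "The stable set polytope of ($P_6$, triangle)-free graphs and new facet-inducing graphs", arXiv:1404.7623.

[15] G.L. Nemhauser and L.E. Trotter, Jr., "Properties of vertex packing and independence system polyhedra", *Mathematical Programming* 6 (1974) 48–61.

[16] M.W. Padberg, "On the facial structure of set packing polyhedra", *Mathematical Programming* 5 (1973) 199–215.

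[17] C.H. Papadimitriou and M. Yannakakis, "The complexity of facets (and some facets of complexity)", *Journal of Computer and System Sciences* 28 (1984) 244–259.

[18] L. Pósa, "Hamiltonian circuits in random graphs", *Discrete Mathematics* 14 (1976) 359–364.

[19] L.J. Stockmeyer, "The polynomial-time hierarchy", *Theoretical Computer Science* 3 (1976) 1–22.

[20] L.E. Trotter, Jr., "A class of facet producing graphs for vertex packing polyhedra", *Discrete Mathematics* 12 (1975) 373–388.

[21] L.A. Wolsey, "Further facet generating procedures for vertex packing polytopes", *Mathematical Programming* 11 (1976) 158–163.
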